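\documentclass[12pt,journal,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amssymb,amsmath}

\newcommand{\fV}{\overrightarrow{V}}
\newcommand{\bV}{\overleftarrow{V}}

\begin{document}

\title{Duality of Channel Encoding and Decoding: A Short Proof, with a Correction, for Terminated Rate-1 Binary Convolutional Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Li, You, Liew and Vucetic represented the bidirectional Bahl-Cocke-Jelinek-Raviv (BCJR) decoder of a rate-1 binary convolutional code by combining the shift register contents of two dual encoders. We give a short proof of this representation, after correcting one factor in it. The setting is theirs: the channel is memoryless, the information bits are independent and equiprobable, and tail bits return the dual encoder to the zero state. A frame then consists of interleaved single parity-check codewords, one for each register, and one expectation gives the decoder output. The correction concerns the current code symbol, whose channel estimate must be combined with two register contents. A four-bit example shows that the formula is false without it. The forward and backward representations hold unchanged, and we prove them too.
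\end{abstract}

\section{Introduction}

A convolutional code \cite{elias} is encoded by a shift register, but it is normally decoded on a trellis. The Viterbi algorithm \cite{viterbi} finds the most likely path. The BCJR algorithm \cite{bcjr} runs a forward and a backward recursion to obtain the probabilities needed for maximum a posteriori (MAP) decoding of each information bit.

Li, You, Liew and Vucetic \cite{part1} found that for rate-1 binary codes each recursion can be replaced by a \emph{dual encoder}, a shift register acting on soft symbol estimates (SSEs). Their main result \cite[Theorem 6]{part1} is that combining the contents of the two dual encoders gives the exact bidirectional output. Their argument passes through the forward representation, a theorem on reversed trellises and two lemmas on termination. It then factorizes the BCJR state metrics and applies the log-likelihood algebra of \cite{hop}. The non-binary sequel \cite{part2} follows the same route, and the rate-1/2 extension \cite{lmap} quotes the rate-1 results.

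In this paper we compute the bidirectional output directly, without those steps. Suppose that the dual encoder has $N$ registers, and arrange the code bits in $N$ rows according to their time index modulo $N$. Termination says exactly that every row has even parity. For a memoryless channel and uniformly distributed messages, the rows are therefore independent given the received sequence. An information bit is a sum of partial parities from different rows, so its SSE is a product with one factor per row. These factors are the combined register contents.

The calculation also shows that the formula printed in \cite[Eq.~(16)]{part1} is not exact. Its first factor is the estimate of the current code symbol given one received sample, and it should be the estimate given the whole received sequence. We disprove the printed formula and prove the corrected one, for the same codes and the same termination. The corrected decoder uses the same two dual encoders.

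The tools are not new. The dual encoder, the rule for combining its contents, and the observation that its registers depend on disjoint sets of code bits are from \cite{part1}. The product rule for the parity of independent bits appears in Gallager \cite{gallager}. Writing parity constraints as sums of signs is the method of Hartmann and Rudolph \cite{hr}; see also \cite{hop}. In related work, J. Li, Narayanan and Georghiades \cite{lng} replaced BCJR decoding of the codes $1/(1+x^n)$ by message passing on their cycle-free Tanner graphs. What we add is the use of the row structure to evaluate the posterior in one step, and the resulting correction. No result of these papers is assumed in the proofs.

Sections II and III describe the dual encoders for forward and backward decoding. Section IV states the main result, Theorem 4. Section V checks it on an example that refutes the uncorrected formula, and Section VI concludes. The proofs are in the Appendix. The proof of Theorem 4, in Appendices D and E, does not use Theorems 1--3.

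\section{Linear Representation of MAP Forward Decoding}

Bits and polynomials are over GF(2), and a polynomial $f(x)$ acts on a sequence by $(fw)_k=\sum_i f_iw_{k-i}$. The encoder $C$ with generator $a(x)/q(x)$, where $a_0=q_0=1$, relates the information bits $b_k$ to the code bits $c_k$ by
\begin{equation}\label{eq:enc}
b=qw,\qquad c=aw.
\end{equation}
Its memory is $n\ge1$, and its state $(w_k,\ldots,w_{k-n+1})$ is zero at time $k=0$. As in \cite{part1}, there are three classes. A general convolutional (GC) code has $\deg a=\deg q=n$. A feed-forward only (FFC) code has $\deg a=n$ and $q=1$. A feedback only (FBC) code has $a=1$ and $\deg q=n$. FBC codes are settled in Theorem 3; elsewhere the code is GC or FFC.

The bits $c_1,\ldots,c_T$ are sent over a memoryless channel, and $\mathbf y=(y_1,\ldots,y_T)$ is received. We assume that $\mathbf y$ has positive probability or density. Let $p_t(0)$ and $p_t(1)$ be the likelihoods of $c_t=0$ and $c_t=1$ given by $y_t$, scaled to have sum 1. The channel SSE is $\hat x_{c_t}=p_t(0)-p_t(1)$. For $A\subseteq\{1,\ldots,T\}$ put
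\[
X_A=\prod_{t\in A}(-1)^{c_t},\qquad \hat x_A=\prod_{t\in A}\hat x_{c_t}.
\]
Empty products and zeroth powers equal 1. If $E_0$ denotes expectation when the $c_t$ are independent with distributions $p_t$, then
\begin{equation}\label{eq:E0}
E_0[X_A]=\hat x_A.
\end{equation}

The BCJR recursions sum over trellis paths, each weighted by the product of $p_t(c_t)$ along it \cite{bcjr}. The \emph{forward output} $\overrightarrow{x}_{b_k}$, formed from the metrics $\alpha_{k-1}\gamma_k$, is the weighted mean of $(-1)^{b_k}$ over the paths of $C$ that run from the zero state at time 0 to time $k$.

\subsection{The binary dual encoder}

Let $N$ be the least positive integer such that $a(x)$ divides $1+x^N$. It exists because $x$ is a unit in the finite ring of polynomials modulo $a(x)$. Put
\[
z(x)=\frac{1+x^N}{a(x)},\qquad h(x)=q(x)z(x).
\]
The polynomial $z(x)$, of degree $l=N-n$, is called the minimum complementary polynomial in \cite{part1}. The binary dual encoder $\bar C$ has input $c$ and is defined by
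\begin{equation}\label{eq:dual}
s_k=c_k+s_{k-N},\qquad b=hs.
\end{equation}
Its state $(s_k,\ldots,s_{k-N+1})$ is zero at time 0. It inverts $C$, since $h/(1+x^N)=q/a$. We have $h_0=1$, while $h_N=1$ for a GC code and $h_N=0$ for an FFC code. Hence
\begin{equation}\label{eq:bk}
b_k=d_k+\sum_{i=1}^{N-1}h_is_{k-i},\qquad
d_k=\begin{cases}c_k&\text{(GC)},\\ s_k&\text{(FFC)}.\end{cases}
\end{equation}

\textbf{Example 1:} For the FFC code $1+x+x^2$ we have $N=3$ and $h(x)=1+x$. Write the code bits in three rows:
\[
\begin{array}{cccc}
c_1&c_4&c_7&\cdots\\
c_2&c_5&c_8&\cdots\\
c_3&c_6&c_9&\cdots
\end{array}
\]
Each $s_j$ is the parity of an initial part of one row. For instance, $b_5=s_5+s_4=(c_2+c_5)+(c_1+c_4)$.

In general, a \emph{row} is the set of positions in $\{1,\ldots,T\}$ with a given residue modulo $N$. For any integer $j$, split the row with residue $j$ into its past $P_j$, the positions $t\le j$, and its future $F_j$, the positions $t>j$. By (\ref{eq:dual}),
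\begin{equation}\label{eq:sP}
(-1)^{s_j}=X_{P_j}\qquad(j\le T).
\end{equation}
The indices $k,k-1,\ldots,k-N+1$ have different residues, so (\ref{eq:bk}) becomes
\begin{equation}\label{eq:Ak}
(-1)^{b_k}=X_{A_k},\qquad
A_k=\Delta_k\cup\bigcup_{\substack{1\le i<N\\ h_i=1}}P_{k-i},
\end{equation}
where $\Delta_k=\{k\}$ for a GC code and $\Delta_k=P_k$ for an FFC code. The sets in this union lie in different rows.

\subsection{The dual encoder for forward decoding}

Feed SSEs into $\bar C$ and replace addition by multiplication. The $N$ registers start at $\fV_i(0)=1$ and are updated by
\[
\fV_1(k)=\hat x_{c_k}\fV_N(k-1),\qquad \fV_{i+1}(k)=\fV_i(k-1)\quad(1\le i<N).
\]
Each register thus holds the product over the past of a row:
\begin{equation}\label{eq:fV}
\fV_i(k)=\hat x_{P_{k+1-i}}.
\end{equation}
Taking complex logarithms gives the linear, log-domain circuit of \cite{part1}. We keep the products, which also allow an SSE to be zero.

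\textbf{Theorem 1 - Forward decoding of GC and FFC codes:} For $1\le k\le T$,
\begin{equation}\label{eq:fwd}
\overrightarrow{x}_{b_k}=\overrightarrow{D}_k\prod_{i=1}^{N-1}\fV_i(k-1)^{h_i},\qquad
\overrightarrow{D}_k=\begin{cases}\hat x_{c_k}&\text{(GC)},\\ \fV_1(k)&\text{(FFC)}.\end{cases}
\end{equation}

The proof is in Appendix A. This recovers Theorem 2 and Corollary 1 of \cite{part1}.

\section{Linear Representation of MAP Backward Decoding}

The \emph{backward output} $\overleftarrow{x}_{b_k}$, formed from $\gamma_k\beta_k$, is the weighted mean of $(-1)^{b_k}$ over the paths of $C$ that run from time $k-1$ to the zero state at time $T$.

The dual encoder for backward decoding reads the SSEs in reverse order and shifts the other way. This is the reverse memory-labeling of \cite{part1}. Its registers start at $\bV_i(T)=1$ and are updated by
\[
\bV_N(k-1)=\hat x_{c_k}\bV_1(k),\qquad \bV_i(k-1)=\bV_{i+1}(k)\quad(1\le i<N).
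\]
Each register holds the product over the future of a row:
\begin{equation}\label{eq:bV}
\bV_i(k)=\hat x_{F_{k+1-i}}.
\end{equation}

\textbf{Theorem 2 - Backward decoding of GC and FFC codes:} For $1\le k\le T$,
\begin{equation}\label{eq:bwd}
\overleftarrow{x}_{b_k}=\overleftarrow{D}_k\prod_{i=1}^{N-1}\bV_i(k-1)^{h_i},\qquad
\overleftarrow{D}_k=\begin{cases}\hat x_{c_k}&\text{(GC)},\\ \bV_1(k)&\text{(FFC)}.\end{cases}
\end{equation}

The proof is in Appendix B. This recovers Theorem 4 and Corollary 2 of \cite{part1}. For an FBC code no backward pass is needed.

\textbf{Theorem 3 - Decoding of FBC codes:} Let the FBC encoder $1/q(x)$ be fed $K$ independent equiprobable bits, followed by $n$ tail bits that return it to the zero state. For $1\le k\le K$, both the forward output and the MAP output $E[(-1)^{b_k}\mid\mathbf y]$ equal $\prod_{i=0}^{n}(\hat x_{c_{k-i}})^{q_i}$, where $\hat x_{c_t}=1$ for $t\le0$.

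The proof is in Appendix C. This recovers Theorems 1 and 5 of \cite{part1}.

\section{The Representation of Bidirectional MAP Decoding}

\subsection{Boundary conditions}

We use the termination of \cite[Section IV-A]{part1}. The information bits $b_1,\ldots,b_K$ are independent and equiprobable. Their code bits are followed by the $N$ tail bits that bring $\bar C$ to the zero state, so $T=K+N$. We call the resulting word $(c_1,\ldots,c_T)$ a \emph{frame}.

\textbf{Lemma 1:} The frame is uniformly distributed over the binary words of length $T$ in which every row has even parity.

The proof is in Appendix D.

The frames label the paths of $\bar C$ that start and end in the zero state. The bidirectional BCJR algorithm on this trellis, which is the one used in \cite[Appendix G]{part1}, therefore returns the MAP output
\[
\hat x_{b_k}=E[(-1)^{b_k}\mid\mathbf y].
\]
If $l>0$, a decoder that is told only that $C$ ends in the zero state sums over $2^{K+l}$ paths, although only $2^K$ frames can be sent. That is a different decoder, and Theorem 4 is not a statement about it.

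\subsection{Combining the shift register contents}

Addition of two log-likelihood ratios corresponds, for SSEs, to the operation
\[
u\odot v=\frac{u+v}{1+uv}.
\]
The combined register contents of \cite[Eq.~(15)]{part1} are $V_i(k)=\fV_i(k)\odot\bV_i(k)$.

\textbf{Theorem 4 - Bidirectional decoding by shift register combining:} Let a GC or FFC code carry independent equiprobable information bits over a memoryless channel, with $\bar C$ terminated in the zero state. For $1\le k\le T$, the bidirectional BCJR MAP output is
\begin{equation}\label{eq:main}
\hat x_{b_k}=D_k\prod_{i=1}^{N-1}V_i(k-1)^{h_i},
\end{equation}
where
\begin{equation}\label{eq:D}
D_k=\begin{cases}
\hat x_{c_k}\odot\big(\fV_N(k-1)\,\bV_1(k)\big)&\text{(GC)},\\
V_1(k)&\text{(FFC)}.
\end{cases}
\end{equation}
All denominators involved are positive. For a GC code, $D_k=E[(-1)^{c_k}\mid\mathbf y]$.

The proof is in Appendix E.

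When the factors are nonzero, (\ref{eq:main}) has the linear form
\[
\ln\hat x_{b_k}=\ln D_k+\sum_{i=1}^{N-1}h_i\ln V_i(k-1),
\]
up to the branch of the complex logarithm. Equation (16) of \cite{part1}, stated for GC codes, is this formula with $\hat x_{c_k}$ in place of $D_k$. The difference arises in \cite[Appendix G]{part1}, where the factor of $\alpha_{k-1}$ for register $N$ and the factor of $\beta_k$ for register 1 are left out. These two registers hold $s_{k-N}$ and $s_k$, whose sum is $c_k$, so together they carry information about $c_k$.

The effect can be stated exactly. For a GC code put $e_k=\fV_N(k-1)\bV_1(k)$. Then
\begin{equation}\label{eq:err}
D_k-\hat x_{c_k}=\frac{e_k\,(1-\hat x_{c_k}^2)}{1+e_k\hat x_{c_k}}.
\end{equation}
The uncorrected formula is therefore exact if and only if $e_k=0$, or $|\hat x_{c_k}|=1$, or the product over $i$ in (\ref{eq:main}) vanishes. Since $1+e_k\hat x_{c_k}\ge1-|\hat x_{c_k}|$ and $|V_i(k-1)|\le1$, its error is at most $2|e_k|$. Here $e_k$ is a product of at least $\lfloor K/N\rfloor$ channel SSEs, so the error can be very small for long, noisy frames.

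\section{Numerical Results}

The following case is small enough to check by hand.

\textbf{Example 2:} Take the GC code $(1+x^2)/(1+x+x^2)$, or $[5/7]_8$, with $K=2$. Here $N=2$ and $z(x)=1$, so $C$ and $\bar C$ have the same trellis. The frames are $(c_1,c_2,c_1,c_2)$, with $b_1=c_1$ and $b_2=c_1+c_2$. Let the four channel SSEs be $\frac13,\frac12,-\frac12,\frac12$, values that can occur with BPSK on a Gaussian channel. Then $p_t(0)=\frac23,\frac34,\frac14,\frac34$, and the frames have the following weights.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Frame & $b_1b_2$ & $192\prod_t p_t(c_t)$\\
\hline
0000 & 00 & 18\\
0101 & 01 & 2\\
1010 & 11 & 27\\
1111 & 10 & 3\\
\hline
\end{tabular}
\end{center}
Direct summation gives
\[
\hat x_{b_1}=\frac{18+2-27-3}{50}=-\frac15,\qquad
\hat x_{b_2}=\frac{18-2-27+3}{50}=-\frac4{25}.
\]
Theorem 4 gives the same values:
\[
\hat x_{b_1}=\tfrac13\odot\big(-\tfrac12\big)=-\tfrac15,\qquad
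\hat x_{b_2}=\big(\tfrac12\odot\tfrac12\big)\big(-\tfrac15\big)=-\tfrac4{25}.
\]
The uncorrected formula gives $\frac13$ and $-\frac1{10}$. Even its hard decision on $b_1$ differs from the MAP decision.

\section{Conclusions}

When its dual encoder is terminated, a rate-1 binary GC or FFC code is an interleaving of $N$ single parity-check codes. The forward dual encoder stores a product over the past of each row, and the backward dual encoder stores a product over its future. For a memoryless channel and uniformly distributed messages, one expectation then gives the representation of \cite{part1}, with the factor for the current code symbol corrected. The decoder takes $O(N)$ operations per bit. This is linear in the memory of the dual encoder, which is $2^n-1$ when $a(x)$ is primitive.

\section{Appendix}

\subsection{Proof of Theorem 1}

Since $a_0=1$, each word $c_1,\ldots,c_k$ labels exactly one path of $C$ leaving the zero state. By (\ref{eq:Ak}) and (\ref{eq:E0}), the forward output is $E_0[X_{A_k}]=\hat x_{A_k}$. By (\ref{eq:fV}), this is (\ref{eq:fwd}). \hfill$\blacksquare$

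\subsection{Proof of Theorem 2}

Since $a_n=1$, the equation $c_t=(aw)_t$ can be solved for $w_{t-n}$. Each word $c_k,\ldots,c_T$ therefore labels exactly one path of $C$ ending in the zero state. To find it, put $s'_j=\sum_{t\in F_j}c_t$ and $w=zs'$. Then $(aw)_t=s'_t+s'_{t-N}=c_t$ for $k\le t\le T$. Also $s'_j=0$ for $j>T-N$ and $\deg z=N-n$, so $w_j=0$ for $j>T-n$. Thus $w$ is the required path.

Its information bit at time $k$ is $(qw)_k=(hs')_k$. Hence (\ref{eq:bk}) holds with $s'$ in place of $s$, and (\ref{eq:Ak}) holds with each $P_j$ replaced by $F_j$. Taking $E_0$ and using (\ref{eq:bV}) gives (\ref{eq:bwd}). \hfill$\blacksquare$

\subsection{Proof of Theorem 3}

Here $w=c$, so $b_k=\sum_{i=0}^nq_ic_{k-i}$. Termination sets $c_{K+1},\ldots,c_{K+n}$ to zero and leaves $c_1,\ldots,c_K$ free. For both decoders, $c_1,\ldots,c_k$ are therefore independent with distributions $p_t$, and (\ref{eq:E0}) gives the result. \hfill$\blacksquare$

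\subsection{Proof of Lemma 1}

By (\ref{eq:sP}), the final state $(s_T,\ldots,s_{T-N+1})$ of $\bar C$ lists the parities of the $N$ rows. Each row contains exactly one tail bit, which is thus chosen to make the row even. The other bits $c_1,\ldots,c_K$ are uniformly distributed, because $C$ maps $b_1,\ldots,b_K$ to them bijectively. \hfill$\blacksquare$

\subsection{Proof of Theorem 4}

The indicator that every row $R$ is even is $\prod_R(1+X_R)/2$. By Lemma 1 and Bayes' rule, the distribution of the frame given $\mathbf y$ is proportional to $\prod_tp_t(c_t)\prod_R(1+X_R)$. The total mass of this expression is $\prod_R(1+\hat x_R)$. It is positive because $\mathbf y$ has positive probability or density, so every $1+\hat x_R$ is positive.

The rows are independent under $E_0$, and $X_{A\cap R}X_R=X_{R\setminus A}$. So for every set $A$ of positions, (\ref{eq:E0}) gives
\begin{equation}\label{eq:key}
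E[X_A\mid\mathbf y]
=\prod_R\frac{E_0[X_{A\cap R}(1+X_R)]}{E_0[1+X_R]}
=\prod_R\frac{\hat x_{A\cap R}+\hat x_{R\setminus A}}{1+\hat x_R}
=\prod_R\big(\hat x_{A\cap R}\odot\hat x_{R\setminus A}\big).
\end{equation}
A row that does not meet $A$ contributes the factor 1.

Take $A=A_k$ from (\ref{eq:Ak}), and read off the factors from (\ref{eq:fV}) and (\ref{eq:bV}). For $1\le i<N$ with $h_i=1$, the row of $k-i$ contributes $\hat x_{P_{k-i}}\odot\hat x_{F_{k-i}}=V_i(k-1)$. The row of $k$ contributes $\hat x_{c_k}\odot(\hat x_{P_{k-N}}\hat x_{F_k})$ for a GC code and $\hat x_{P_k}\odot\hat x_{F_k}$ for an FFC code, which is $D_k$ in both cases. This is (\ref{eq:main}). Taking $A=\{k\}$ gives the last assertion of the theorem. \hfill$\blacksquare$

\begin{thebibliography}{10}

\bibitem{elias}
P. Elias, ``Coding for noisy channels,'' \emph{IRE Conv. Rec.}, part 4, 1955.

\bibitem{viterbi}
A. J. Viterbi, ``Error bounds for convolutional codes and an asymptotically optimum decoding algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol. 13, no. 2, pp. 260--269, 1967.

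\bibitem{bcjr}
L. R. Bahl, J. Cocke, F. Jelinek, and J. Raviv, ``Optimal decoding of linear codes for minimizing symbol error rate,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, no. 2, pp. 284--287, 1974.

\bibitem{part1}
Y. Li, Q. You, S. C. Liew, and B. Vucetic, ``Duality of channel encoding and decoding - Part I: Rate-1 binary convolutional codes,'' \emph{Trans. Emerging Telecommun. Technol.}, vol. 27, no. 5, pp. 698--715, 2016; arXiv:1201.2483. Our numbering and comments refer to the arXiv version.

\bibitem{hop}
J. Hagenauer, E. Offer, and L. Papke, ``Iterative decoding of binary block and convolutional codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 2, pp. 429--445, 1996.

\bibitem{part2}
Q. You, Y. Li, S. C. Liew, and B. Vucetic, ``Duality of channel encoding and decoding - Part II: Rate-1 non-binary convolutional codes,'' \emph{Trans. Emerging Telecommun. Technol.}, vol. 27, no. 5, pp. 685--697, 2016; arXiv:1801.02713.

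\bibitem{lmap}
Y. Li, C. Yue, and B. Vucetic, ``Optimal linear MAP decoding of convolutional codes,'' arXiv:2504.14778, 2025.

\bibitem{gallager}
R. G. Gallager, ``Low-density parity-check codes,'' \emph{IRE Trans. Inf. Theory}, vol. 8, no. 1, pp. 21--28, 1962.

\bibitem{hr}
C. R. P. Hartmann and L. D. Rudolph, ``An optimum symbol-by-symbol decoding rule for linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 22, no. 5, pp. 514--517, 1976.

\bibitem{lng}
J. Li, K. R. Narayanan, and C. N. Georghiades, ``An efficient decoding algorithm for cycle-free convolutional codes and its applications,'' in \emph{Proc. IEEE GLOBECOM}, 2001.

\end{thebibliography}

\end{document}
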